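\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\LA}{\mathcal{A}}
\newcommand{\LB}{\mathcal{B}}

\begin{document}
\title{Minimal-Energy Schedules for Every Workload in Subquadratic Time per Device}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributing Federated Learning tasks among heterogeneous devices with minimal energy is a multiple-choice knapsack problem.
For $n$ devices with arbitrary cost functions and at most $U$ tasks each, dynamic programming finds the optimal cost of every total workload in $O(n^2U^2)$ time.
A recent algorithm takes $\Ot(nU^2\sqrt{\min(n,U)})$ time.
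We give an exact randomized algorithm that takes $\Ot(nU^{1.917})$ time.
More generally, if two sequences of length $m$ can be $(\min,+)$-convolved in $\Ot(m^\rho)$ time, then $n$ sequences of length $U$ can be convolved in $\Ot(nU^{1+\rho/2})$ time.
Conversely, subquadratic time per device requires subquadratic convolution, for any polynomial relation between $n$ and $U$.
The algorithm solves two subproblems that share a small random set of devices, and combines only the schedules that give this set the same number of tasks.
We also obtain algorithms for bounded workloads, for the loss or change of a device, and for several kinds of tasks.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Federated Learning~(FL), many devices train one model on data that never leaves them~\cite{mcmahan}.
The energy spent in a training round depends on how many mini-batches each device processes.
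On heterogeneous hardware, this dependence can be irregular, with no convexity or concavity to exploit~\cite{khaleghzadeh2021}.

Lima Pilla~\cite{pilla} formalized the resulting optimization as the Minimal Cost FL Schedule problem.
His dynamic program distributes $T$ tasks among $n$ devices with arbitrary cost functions in $O(T^2n)$ time, and it finds the optimum of every smaller workload on the way.
We call this output the \textbf{cost curve}.
A server needs the curve to know how much training fits in an energy budget, or to vary the workload between rounds.
In other settings, computing it is known as all-entry Multiple-Choice Knapsack or as $n$-fold $(\min,+)$-convolution.

The faster algorithms of~\cite{pilla} all restrict the shape of the cost functions.
This leaves the question of \textbf{how well exact scheduling can scale when costs are arbitrary}.
Suppose that each device accepts at most $U$ tasks, so that the input and the whole curve both have about $nU$ entries.
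The dynamic program spends $O(nU)$ time per entry.
Zhou~\cite{zhou-structure} recently lowered this to $\Ot(U\sqrt{\min(n,U)})$, where $\Ot$ hides logarithmic factors.
For two devices, subquadratic convolution~\cite{av} gives time sublinear in $U$ per entry.
With many devices, however, merging ever longer tables costs a power of $n$ that cancels this gain.

In this paper, \textbf{we compute the whole curve in $\Ot(U^{0.917})$ time per entry, for any number of devices and arbitrary cost functions}.
Let $W\le nU$ be the sum of the devices' upper limits and $N$ the number of finite costs in the input.
Let $\rho$ be an exponent for $(\min,+)$-convolution, where $\rho=1.834$ is available.
Our contributions are the following:

\begin{itemize}
\item[$\star$] We compute the cost curve in $\Ot(WU^{\rho/2})$ time (Theorem~\ref{thm:main}). Without any fast convolution, the same algorithm takes $\Ot(WU)$ additions and comparisons on real costs;
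\item[$\star$] We show that the curve contains $n/2$ independent convolutions of length $U$. Hence, truly subquadratic time per device is equivalent to truly subquadratic convolution (Theorem~\ref{thm:converse}); and
\item[$\star$] We solve all workloads up to $T$ in $\Ot(NU^{\delta}+TU^{1-0.083\delta})$ time for any $\delta\in[0,1]$, prepare for the loss or change of any one device in $\Ot(WU)$ time, and extend the main result to any fixed number of task types (Theorems~\ref{thm:prefix}--\ref{thm:multi}).
\end{itemize}

Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:problem} defines the problem.
Section~\ref{sec:main} gives the main algorithm and its converse.
Section~\ref{sec:more} treats the related scenarios, and Section~\ref{sec:conclusion} states what remains open.

\section{Related Work}\label{sec:rw}

The book by Kellerer, Pferschy, and Pisinger~\cite{kpp} covers the classical theory of knapsack problems.
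We discuss workload distribution, recent algorithms for small weights, and the origins of our tools.

\subsection{Workload Distribution}

The dynamic program for dividing one quantity among activities with arbitrary costs goes back to Bellman~\cite{bellman}.
Khaleghzadeh et al.~\cite{khaleghzadeh2021} use branch-and-bound to distribute work under measured time and energy profiles.
For FL, Lima Pilla~\cite{pilla} gives an $O(TN)$ dynamic program, together with faster methods for increasing, constant, and decreasing marginal costs.
We keep his general model and his terminology.

\subsection{Knapsack Problems with Small Weights}

For 0-1 Knapsack with weights at most $U$, all capacities up to $T$ can be solved in $\Ot(N+TU)$ time~\cite{kp,at}.
These algorithms group items of equal weight into concave profiles.
This grouping is unavailable when the options of one device exclude each other.
For a single capacity, Bringmann~\cite{bringmann24} and Jin~\cite{jin24} obtain $\Ot(N+U^2)$.
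Chen, Mao, and Zhang~\cite{cmz} obtain a comparable bound for bounded integer programs with a fixed number of equations.

These bounds matched lower bounds based on the hypothesis that $(\min,+)$-convolution needs quadratic time~\cite{cygan,kps}.
Alman and Vassilevska Williams~\cite{av} have since refuted the hypothesis, and Zhou~\cite{zhou-bounded} has transferred the speedup to Bounded Knapsack.
That transfer does not cover multiple-choice constraints.

For Multiple-Choice Knapsack with a single capacity, Pawlewicz~\cite{pawlewicz} obtains $\Ot(N+U^4)$ and Vaughn~\cite{vaughn} obtains $\Ot(N+U^2\min(n,U))$.
The closest work to ours is Zhou's all-entry algorithm~\cite{zhou-structure}, which takes $\Ot(W+nU^2\sqrt{\min(n,U)})$ time.
The other natural baseline is a balanced tree of fast convolutions, which takes $\Ot(W^\rho)$ time.
When $n=U$, these two bounds are $\Ot(U^{3.5})$ and $\Ot(U^{3.668})$, while ours is $\Ot(U^{2.917})$.
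The balanced tree remains faster than our algorithm when $n$ is below about $U^{0.1}$.

\subsection{Randomized Techniques}

Random partitions and random orders are established tools for knapsack problems~\cite{bringmann17,hexu,vaughn}.
A random half of the devices receives half of the workload, up to a deviation of about $U\sqrt n$.
Searching through this deviation costs a power of $n$.
To our knowledge, avoiding this search by letting the two halves overlap is new.

Our analysis of the overlap is the sampling argument behind $\varepsilon$-nets and Occam's razor~\cite{hw,behw}.
We break ties with the Isolation Lemma~\cite{mvv}.
Enumerating short lists and convolving long ones follows Abrahamson's string matching algorithm~\cite{abrahamson}, and Vaughn~\cite{vaughn} uses a similar geometric-mean estimate for sumsets.

\section{Definition of the Scheduling Problem}\label{sec:problem}

As in~\cite{pilla}, devices are \textbf{resources}, mini-batches are \textbf{tasks}, and energy is a \textbf{cost}.
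Table~\ref{tab:notation} collects the notation.

Let $\Res=\{1,\dots,n\}$ with $n\ge2$.
Resource $i$ has an upper limit $U_i\ge1$ and a cost function $C_i\colon\{0,\dots,U_i\}\to\mathbb Z\cup\{\infty\}$ with at least one finite value.
The input lists the $N$ finite values.
We write $U=\max_iU_i$, $W_S=\sum_{i\in S}U_i$, and $W=W_\Res$, so that $n\le N\le2W$.
A lower limit can be expressed by infinite costs, or removed by shifting the function.

A \textbf{schedule} $X$ of a set $S\subseteq\Res$ gives each $i\in S$ a number of tasks $x_i$ with $C_i(x_i)<\infty$.
Its workload is $w(X)=\sum_{i\in S}x_i$ and its cost is $C(X)=\sum_{i\in S}C_i(x_i)$.
Its restriction to $Q\subseteq S$ is written $X|_Q$.

\begin{definition}[Cost Curve]
The cost curve of $S$ is
\begin{equation}
F_S(t)=\min\{C(X)\mid X\text{ a schedule of }S,\ w(X)=t\},
\end{equation}
with $\min\emptyset=\infty$.
A schedule $X$ of $S$ is optimal if $C(X)=F_S(w(X))$.
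The goal is to compute $F_\Res(t)$ for all $0\le t\le W$.
\end{definition}

The Minimal Cost FL Schedule problem asks for $F_\Res(T)$.
The maximal packing problem of~\cite{pilla} asks for the last finite value at or before $T$.
Multiple-Choice Knapsack is solved for all capacities by negating the profits and taking prefix minima of the curve.

\begin{table}[t]
\centering
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$n$, $N$&Numbers of resources and of finite input costs.\\
$U$&Largest upper limit.\\
$W_S$, $W$&Sums of the upper limits over $S$ and over $\Res$.\\
$w(X)$, $C(X)$&Workload and cost of a schedule.\\
$F_S$&Cost curve of $S$.\\
$M(m)$, $\rho$&Time and exponent of convolution.\\
$P$&Probe, the overlap of two sets of resources.\\
$\LA_p$, $\LB_p$&Entries that give $p$ tasks to the probe.\\
\bottomrule
\end{tabular}
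\end{table}

\subsection{Computational Model}

Finite costs have $O(\log W)$ bits, and $\Ot$ hides powers of $\log W$.
``With high probability'' means with probability at least $1-W^{-c}$, for any fixed $c$.

The $(\min,+)$-convolution of two sequences is $(u\oplus v)(t)=\min_j\,(u(j)+v(t-j))$.
We fix $\rho\in[1,2]$ such that integer sequences of length $m$ can be convolved in time $m^\rho$, up to factors polynomial in $\log m$ and in the bit length.
We denote this bound by $M(m)=\Ot(m^\rho)$ and take it to be nondecreasing and at least $m$.
Enumeration gives $\rho=2$, and~\cite{av} gives $\rho<2$.
Our numerical bounds use Liu's deterministic algorithm with $\rho=1.834$, as stated in~\cite[Section~1.1]{zhou-bounded}.

Infinite entries are simulated by a large integer.
Convolving $m\,u(j)+j$ with $m\,v(j)$ also reveals a minimizing index for each output.

\subsection{Problem Example}

Take $C_1=(0,5,6)$, $C_2=(0,2,9)$, and $C_3=(0,3,7)$.
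For the workloads $0,\dots,4$, the optimal schedules of two overlapping sets are
\begin{align*}
(x_1,x_2)&=(0,0),\ (0,1),\ (2,0),\ (2,1),\ (2,2),\\
(x_2,x_3)&=(0,0),\ (1,0),\ (1,1),\ (1,2),\ (2,2).
\end{align*}
An optimal schedule of all three resources restricts to one entry of each row, and these entries agree on $x_2$.
Only $9$ of the $25$ pairs agree.
They give the whole curve $(0,2,5,8,11,15,22)$.
We will see that a random overlap always leaves each entry with few partners.

\section{Optimal Solution for All Workloads}\label{sec:main}

We first describe how to combine the solutions of two overlapping sets.
We then apply this operation recursively and prove its optimality and complexity.

\subsection{Joining Overlapping Tables (ProbeJoin)}

A \textbf{table} for $S$ stores at most one schedule of $S$ per workload, together with its cost.
It is \textbf{exact} if it stores an optimal schedule for every feasible workload.

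Algorithm~\ref{alg:join} builds a table for $A\cup B$ from tables for $A$ and $B$.
We call $P=A\cap B$ the \textbf{probe}, and we call $w(X|_P)$ the \textbf{label} of a schedule $X$.
Only schedules with equal labels are combined.
The combination of $X$ and $Y$ follows $X$ on $A$ and $Y$ on $B\setminus P$, so it is always a valid schedule.
The \textbf{span} of a list is the number of integers in the smallest interval containing its workloads.
Within one list, these workloads are distinct.

\begin{algorithm}[h]
\caption{ProbeJoin.}\label{alg:join}
\begin{algorithmic}[1]
\Require Tables for $A$ and $B$.
\Ensure A table for $A\cup B$.
\State $P\gets A\cap B$
\ForAll{schedules $X$ stored for $A$}
\State Add $(w(X),C(X))$ to $\LA_{w(X|_P)}$
\EndFor
\ForAll{schedules $Y$ stored for $B$}
\State Add $(w(Y|_{B\setminus P}),C(Y|_{B\setminus P}))$ to $\LB_{w(Y|_P)}$
\EndFor
\ForAll{$p$ with $\LA_p\ne\emptyset$ and $\LB_p\ne\emptyset$}
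\State $D_p\gets$ the larger of the spans of $\LA_p$ and $\LB_p$
\If{$|\LA_p|\,|\LB_p|\le M(D_p)$}
\State Add each pair in $\LA_p$ to each pair in $\LB_p$
\Else
\State Convolve the lists as arrays of length $D_p$
\EndIf
\EndFor
\State \textbf{return} the cheapest result found for each workload
\end{algorithmic}
\end{algorithm}

Schedules are not written out.
An entry of a joined table keeps pointers to the two entries that produced it.
To find the workload and cost on a subset $Q$ of every schedule in this table, we recursively solve the same problem for $Q\cap A$ in the table of $A$ and for $Q\setminus A$ in the table of $B$.
We then add the answers along the pointers.
We call this a \textbf{measurement}.
It makes one pass over the table and over each table below it.
Lines~2--7 need a constant number of measurements.

\subsection{Recursive Solution (Curve)}

Let $\ell=\max\{4,\lceil\log_2n\rceil\}$.
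Algorithm~\ref{alg:curve} splits a set into two parts that share about a $1/\ell$ fraction of its resources.
This overlap is small enough to keep the recursion near-linear in size.
It is also large enough for a label to determine an optimal schedule on all but polylogarithmically many resources.

\begin{algorithm}[h]
\caption{Curve$(S)$.}\label{alg:curve}
\begin{algorithmic}[1]
\Require A nonempty set of resources $S$.
\Ensure A table for $S$.
\If{$S=\{i\}$} \textbf{return} the finite entries of $C_i$
\EndIf
\State Order $S$ uniformly at random
\State $P\gets$ the first $\lfloor|S|/\ell\rfloor$ resources
\State $A\gets P$ and the next $\lceil(|S|-|P|)/2\rceil$ resources
\State $B\gets P\cup(S\setminus A)$
\State \textbf{return} ProbeJoin(Curve$(A)$, Curve$(B)$)
\end{algorithmic}
\end{algorithm}

Both recursive calls must resolve ties consistently.
Set
\begin{equation}\label{eq:parameters}
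\begin{gathered}
\nu=84n\ell,\qquad \Gamma=10\nu N(W+1),\\
\kappa=\left\lceil2\ell\ln\!\big(10\nu(W+1)^2\big)\right\rceil=O(\log^2W).
\end{gathered}
\end{equation}
Before calling Curve$(\Res)$, we replace every finite cost by
\begin{equation}\label{eq:perturb}
(n\Gamma+1)\,C_i(j)+r_i(j),
\end{equation}
where the $r_i(j)$ are independent and uniform in $\{1,\dots,\Gamma\}$.
The random terms of a schedule sum to at most $n\Gamma$.
Thus, a schedule that is optimal for the new costs is optimal for the original ones, and integer division recovers its original cost.
The lemmas below refer to the new costs.

\subsubsection{Proof of optimality}

We say that $S$ is \textbf{tie-free} if it has exactly one optimal schedule for each feasible workload.
Lemmas~\ref{lem:restrict} and~\ref{lem:join} show that joining tie-free sets is exact.
Lemmas~\ref{lem:tree} and~\ref{lem:ties} show that all sets in the recursion are likely to be tie-free.

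\begin{lemma}\label{lem:restrict}
If $X$ is an optimal schedule of $S$ and $Q\subseteq S$, then $X|_Q$ is an optimal schedule of $Q$.
\end{lemma}
\begin{proof}
A cheaper schedule of $Q$ with the same workload could replace $X|_Q$ inside $X$.
This would lower $C(X)$ and preserve $w(X)$.
\end{proof}

\begin{lemma}\label{lem:join}
If $A$ and $B$ are tie-free and their tables are exact, then ProbeJoin returns an exact table for $A\cup B$.
\end{lemma}
\begin{proof}
Let $Z$ be an optimal schedule of $A\cup B$.
By Lemma~\ref{lem:restrict}, $Z|_A$ and $Z|_B$ are optimal.
As there are no ties, they are the schedules stored at their workloads.
Both have label $p=w(Z|_P)$, and their pairs in $\LA_p$ and $\LB_p$ sum to $(w(Z),C(Z))$.
The output at $w(Z)$ therefore costs at most $C(Z)$.
It is a valid schedule, so it is optimal.
\end{proof}

\begin{lemma}\label{lem:tree}
The recursion tree of Curve$(\Res)$ has depth at most $3\ell$ and at most $\nu$ nodes.
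On each level, $\sum_S|S|\le21n$ and $\mathbb E[\sum_SW_S]\le21W$.
\end{lemma}
\begin{proof}
Let $m=|S|\ge2$.
If $m<\ell$, the probe is empty and each child has size at most $\lceil m/2\rceil\le2m/3$.
Otherwise, each child has size at most $(m+m/\ell+1)/2\le3m/4$.
The depth is thus at most $\log_{4/3}n\le3\ell$.

Only the resources of $P$ enter both children.
We have $|P|\le m/\ell$, and each resource of $S$ belongs to $P$ with probability at most $1/\ell$.
Hence, $\sum|S|$ and $\mathbb E[\sum W_S]$ grow by a factor of at most $1+1/\ell$ per level.
Finally, $(1+1/\ell)^{3\ell}<21$ and $21n(3\ell+1)\le\nu$.
\end{proof}

\begin{lemma}\label{lem:ties}
With probability at least $9/10$, all sets in the recursion tree are tie-free and all their tables are exact.
\end{lemma}
\begin{proof}
The Isolation Lemma~\cite{mvv} states the following.
If $N$ elements receive independent uniform weights in $\{1,\dots,\Gamma\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1-N/\Gamma$.

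The sets in the tree are independent of the $r_i(j)$, so we fix them first.
For a set $S$ and a feasible workload, apply the lemma to the schedules that are optimal under the original costs, viewed as sets of pairs $(i,x_i)$.
There are at most $\nu(W+1)$ such families.
The probability of any tie is at most $\nu(W+1)N/\Gamma=1/10$.
Exactness follows from Lemma~\ref{lem:join} by induction from the leaves.
\end{proof}

\subsubsection{Proof of complexity}

The central fact is that a tie-free set has at most $W+1$ optimal schedules.
A random probe can therefore separate every two of them that are far apart.

\begin{lemma}[Probe lemma]\label{lem:probe}
Let $A$ be tie-free, and let $P$ be a uniformly random subset of $A$ of a fixed size at least $|A|/(2\ell)$.
With probability at least $1-1/(10\nu)$, any two optimal schedules of $A$ with the same workload on $P$ differ on fewer than $\kappa$ resources.
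\end{lemma}
\begin{proof}
Suppose that $X$ and $X'$ are optimal and $w(X|_P)=w(X'|_P)$.
By Lemma~\ref{lem:restrict}, $C(X|_P)=C(X'|_P)$.
Replacing $X|_P$ by $X'|_P$ inside $X$ thus gives an optimal schedule of workload $w(X)$.
Since $A$ is tie-free, $X|_P=X'|_P$.
In other words, $P$ avoids the set $\Delta$ of resources on which $X$ and $X'$ differ.

The optimal schedules of $A$ do not depend on $P$.
For a fixed pair with $|\Delta|\ge\kappa$,
\begin{equation}
\Pr[P\cap\Delta=\emptyset]\le\left(1-\frac{|P|}{|A|}\right)^{\kappa}\le e^{-\kappa/(2\ell)}.
\end{equation}
A union bound over at most $(W+1)^2$ pairs and the choice of $\kappa$ in~\eqref{eq:parameters} complete the proof.
\end{proof}

\begin{lemma}\label{lem:work}
Suppose that the input tables of ProbeJoin have $E$ entries in total and that all lists have span at most $D$.
Then the lists are combined in $\Ot(E\sqrt{M(D)})$ time.
\end{lemma}
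\begin{proof}
Up to logarithmic factors, the work for label $p$, including its updates to the output, is at most
\begin{align*}
\min\{|\LA_p||\LB_p|,M(D)\}&\le\sqrt{|\LA_p||\LB_p|\,M(D)}\\
&\le\frac{|\LA_p|+|\LB_p|}{2}\sqrt{M(D)}.
\end{align*}
Each entry belongs to exactly one list, so the list sizes sum to $E$.
\end{proof}

\begin{theorem}\label{thm:main}
The cost curve can be computed in $\Ot(WU^{\rho/2})$ time, with all entries correct with high probability.
Afterwards, an optimal schedule for any feasible workload can be reported in $\Ot(n)$ time.
For real costs, $\Ot(WU)$ additions and comparisons suffice.
\end{theorem}
\begin{proof}
Consider one run of Curve$(\Res)$.
We exclude three events, each of probability at most $1/10$.

The first is that some set in the tree has a tie (Lemma~\ref{lem:ties}).

The second is that some tie-free child has two optimal schedules with equal labels that differ on at least $\kappa$ resources.
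Here labels refer to the probe of its parent $S$.
If $|S|<\ell$, this is impossible because $\ell\le\kappa$.
Otherwise, condition on the perturbed costs, on $S$, and on the child set, say $A$.
By symmetry, $P$ is then uniform among the subsets of $A$ of size $\lfloor|S|/\ell\rfloor\ge|A|/(2\ell)$.
The same holds for $B$.
Lemma~\ref{lem:probe} and a union bound over at most $\nu$ children give the claimed probability.

The third is that the sum of $W_S$ over all nodes exceeds $840\ell W$.
Its probability is bounded by Lemma~\ref{lem:tree} and Markov's inequality.

If none of these events occurs, every table is exact.
Two schedules in one list differ on fewer than $\kappa$ resources, and by at most $U$ tasks on each.
All spans are therefore at most $\kappa U$.
By Lemma~\ref{lem:work}, the joins take total time
\begin{equation}
\Ot\Big(\sum_SW_S\sqrt{M(\kappa U)}\Big)=\Ot(WU^{\rho/2}).
\end{equation}
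Each table is visited by a constant number of measurements per ancestor.
Measurements and grouping by label thus take $\Ot(W)$ time.

We stop any run that exceeds this time bound.
Each run finishes with an exact table with probability at least $7/10$, and every finished run stores only valid schedules.
We make $O(\log W)$ independent runs and keep the smallest original cost for each workload.
A schedule is recovered by following pointers through at most $\nu$ nodes.

For real costs, we replace~\eqref{eq:perturb} by the pair $(C_i(j),r_i(j))$ in lexicographic order and always use enumeration.
The same analysis applies with $\rho=2$.
\end{proof}

\subsection{Transformation from Convolution to Scheduling}

Theorem~\ref{thm:main} turns any $\rho<2$ into subquadratic time per resource.
The converse holds even when the work can be shared among many resources.

\begin{theorem}\label{thm:converse}
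Any $q$ convolutions of sequences of length $U+1$ reduce in $\Ot(qU)$ time to one cost curve with $2q$ resources, upper limits $U$, and finite increasing costs.
Consequently, fix $c\ge0$ and $1\le\beta<2$.
If curves with $n=\Theta(U^c)$ can be computed in $\Ot(nU^\beta)$ time, then sequences of length $m$ can be convolved in $\Ot(m^{2-(2-\beta)/(1+c/2)})$ time.
\end{theorem}
\begin{proof}
Shift the sequences $u_k,v_k$, for $1\le k\le q$, so that their values lie in $[0,Z]$, and let $Y=2Z+1$.
Define
\begin{equation}
C_{2k-1}(j)=u_k(j)+kYj,\quad C_{2k}(j)=v_k(j)+kYj.
\end{equation}
These functions are increasing.
Moving one task from a later pair of resources to an earlier pair that is not full saves at least $Y-2Z>0$.
Optimal schedules therefore fill the pairs in order.
For $0\le s\le2U$, this gives
\begin{equation}
F_\Res(2U(k-1)+s)=K_k+kYs+(u_k\oplus v_k)(s),
\end{equation}
where $K_k$ is the known cost of the full earlier pairs and the empty later pairs.

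For the consequence, take $U=\lceil m^{1/(1+c/2)}\rceil$ and cut both sequences into blocks of length $U+1$, padding with large values.
There are $\Theta(U^c)$ pairs of blocks.
Convolving all of them and collecting the minima takes $\Ot(U^{c+\beta})=\Ot(m^2U^{\beta-2})$ time.
\end{proof}

\section{Algorithms for Related Scenarios}\label{sec:more}

Section~\ref{sub:prefix} considers workloads much smaller than the total capacity $W$.
Section~\ref{sub:change} addresses changes in the system, a direction raised in~\cite{pilla}.
Section~\ref{sub:multi} allows several kinds of tasks.

\subsection{Bounded Workloads (ShortCurve)}\label{sub:prefix}

Suppose that only workloads up to $T$ matter.
We shift each cost function so that its first finite entry is $C_i(0)=0$, and we reduce $T$ accordingly.
After discarding entries above $T$, we may assume $1\le U\le T$.
Following the bucketing idea of Bringmann~\cite{bringmann17}, we will group the resources so that each group receives few tasks.
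The procedure ShortCurve computes the curve of one group $S$ up to a bound $K$.
It takes an integer parameter $\sigma\ge1$.

Let $h=\lceil\log_2(4K^2)\rceil$.
Send each resource of $S$ to an independent uniform leaf of a complete binary tree with $2^h$ leaves.
Every node holds a sparse table of workloads at most $K$, which always contains workload $0$ at cost $0$.
Nodes without resources are left implicit.
At a leaf, the entry for $j$ is the smallest $C_i(j)$ among its resources.

On a level with $m$ nodes, put $\Lambda=4hK^2/m$.
Let $\tau=4\Lambda/\sigma$ if $\sigma^2\le4\Lambda$, and let $\tau=0$ otherwise.
An entry on this level is \textbf{long} if its workload exceeds $\tau$.
Two siblings are merged by applying the following steps in both orders and keeping the cheapest results:
\begin{enumerate}
\item[(a)] For each $z\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $z^2\le4\Lambda$, convolve the first table on $[0,4\Lambda/z]$ with the second on $[0,z]$.
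\item[(b)] Combine each long entry of the first table with each entry of the second whose workload is below $\sigma$.
\end{enumerate}

\subsubsection{Proof of optimality and complexity}

\begin{lemma}\label{lem:short}
If $S$ has $N_S$ finite input costs, then $F_S(0),\dots,F_S(K)$ can be computed with high probability in $\Ot(N_S\sigma^2+K^2\sigma^{\rho-2})$ time.
\end{lemma}
\begin{proof}
We first check that a merge covers every pair of workloads $a\ge b\ge0$ with $a\ge1$ and $ab\le\Lambda$.
Note that $b\le\sqrt\Lambda$.
If $\tau=0$, then $a$ is long and $b<\sigma$, so (b) applies.
If $a>\tau>0$, then $b\le\Lambda/a<\sigma$, so (b) applies again.
If $a\le\tau$ and $b\le\sigma$, then (a) applies with $z=\sigma$.
In the remaining case, take $z$ with $b\le z<2b$.
Then $z^2\le4\Lambda$ and $a\le2\Lambda/z$, so (a) applies.

Now fix an optimal schedule $X$ with $w(X)\le K$.
It has at most $K$ nonzero assignments, so two of them share a leaf with probability at most $1/8$.
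On a level with $m$ nodes, two given resources fall into the two different nodes of a sibling pair with probability $1/m$.
Let $a$ and $b$ denote the workloads of $X$ in two siblings.
Summing over sibling pairs,
\begin{equation}
\mathbb E\Big[\sum ab\Big]=\frac1m\sum_{i<i'}x_ix_{i'}\le\frac{K^2}{2m}=\frac{\Lambda}{8h}.
\end{equation}
By Markov's inequality and a union bound over the $h$ levels, some pair has $ab>\Lambda$ with probability at most $1/8$.
When neither failure occurs, induction shows that each node has an entry at the workload of its part of $X$, of no greater cost.
All entries are valid schedules, so $O(\log W)$ repetitions find all optimal values with high probability.

For (a), cut the longer interval into $O(\Lambda/z^2)$ blocks of length $z+1$.
This takes $\Ot(\Lambda z^{\rho-2})$ time, and hence $\Ot(K^2\sigma^{\rho-2})$ per level.

The results of (a) have workloads at most $4\Lambda/z+z\le2\tau$.
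The threshold on the next level is $2\tau$, so none of them is long there.
Every long entry above the leaves thus comes from a long entry of a child through (b).
By induction, its workload exceeds that of some input entry below the node by between $0$ and $h\sigma$.
Each level has at most $N_S(h\sigma+1)$ long entries, and (b) takes $\Ot(N_S\sigma^2)$ time.
\end{proof}

\begin{theorem}\label{thm:prefix}
For any $\delta\in[0,1]$, the values $F_\Res(0),\dots,F_\Res(T)$ can be computed with high probability in time
\begin{equation}
\Ot\big(NU^\delta+TU^{1-\delta(1-\rho/2)}\big).
\end{equation}
In particular, $\Ot(N+TU)$ time suffices without fast convolution.
\end{theorem}
\begin{proof}
Assign the resources independently and uniformly to $g=\lceil T/U\rceil$ groups.
Fix one optimal schedule for each feasible $t\le T$.
Its workload in a group is a sum of independent variables in $[0,U]$ with mean at most $U$.
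By a Chernoff bound, it exceeds $\lambda U$ with probability at most $2^{-\lambda}$ for $\lambda\ge6$.
Thus, for some $K=O(U\log W)$, with high probability none of these schedules gives more than $K$ tasks to any group.

Apply Lemma~\ref{lem:short} to each group with $\sigma=\lceil U^{\delta/2}\rceil$.
This takes $\Ot(N\sigma^2+TU\sigma^{\rho-2})$ time.
Treat the resulting tables as $g$ resources with upper limit $K$.
Theorem~\ref{thm:main} combines them in $\Ot(TU^{\rho/2})$ time, which is within the stated bound because $\delta\le1$.
\end{proof}

\subsection{Loss or Change of a Resource (Extend)}\label{sub:change}

To react to a change in resource $i$, the server needs the curve of all other resources near $T$.
We compute these curves together by the usual halving recursion.
Its main step, Extend, convolves an arbitrary long table $H$ with the curve of a set $S$.

Extend treats $H$ as an additional resource $0$.
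It orders $S$ at random and lets $S_j$ consist of the first $\min\{2^j,|S|\}$ resources.
It computes a table for each $S_j$ with Curve, and joins the tables for $\{0\}$ and $S_0$.
Then, for $j=0,1,\dots$, it joins the tables for $\{0\}\cup S_j$ and $S_{j+1}$, until all of $S$ is included.

\subsubsection{Proof of optimality and complexity}

\begin{lemma}\label{lem:extend}
If $H$ is given on an interval of $L\le W+1$ integers, then $H\oplus F_S$ can be computed with high probability in $\Ot((L+W_S)U)$ time.
\end{lemma}
\begin{proof}
We may assume that $H$ has a finite entry and that its interval starts at $0$.
Use one perturbation for the whole procedure.
In~\eqref{eq:parameters} and~\eqref{eq:perturb}, include resource $0$, and increase $\nu$ by a factor $O(\ell)$ to count all the tables built.
The proof of Lemma~\ref{lem:ties} shows that all sets are tie-free with probability at least $9/10$.
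Lemma~\ref{lem:join} then makes all tables exact.

The probe between $\{0\}\cup S_j$ and $S_{j+1}$ is $S_j$.
Given $S_{j+1}$, it is a uniform subset containing at least half of the resources.
Lemma~\ref{lem:probe} therefore bounds the size of every list on the side of $S_{j+1}$ by $\kappa U$.
The single list of $S_0$ has at most $U+1$ entries.
The other side has at most $L+W_S$ entries in total, so each of these joins takes $\Ot((L+W_S)U)$ time by enumeration.

The $O(\ell)$ calls to Curve and all measurements fit in the same bound.
As in Theorem~\ref{thm:main}, the three failure events, taken over the whole procedure, have total probability at most $3/10$.
We stop slow runs and repeat.
\end{proof}

\begin{theorem}\label{thm:change}
For a given $T\le W$, all values $F_{\Res\setminus\{i\}}(T-j)$ with $i\in\Res$ and $0\le j\le U_i$ can be computed with high probability in $\Ot(WU)$ time.
Afterwards, if any one function $C_i$ is replaced by another on $\{0,\dots,U_i\}$, the new optimal cost for workload $T$ is found with $O(U_i)$ operations.
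\end{theorem}
\begin{proof}
For $S\subseteq\Res$, let $H_S$ be $F_{\Res\setminus S}$ restricted to $[T-W_S,T]$.
The table $H_\Res$ is $0$ at workload $0$ and infinite elsewhere.
Split $S$ into disjoint halves $S'$ and $S''$.
For $t\in[T-W_{S'},T]$,
\begin{equation}
H_{S'}(t)=\min_{0\le s\le W_{S''}}\big(H_S(t-s)+F_{S''}(s)\big),
\end{equation}
and every $t-s$ lies in the domain of $H_S$.
Lemma~\ref{lem:extend} gives $H_{S'}$, and symmetrically $H_{S''}$, in $\Ot(W_SU)$ time.
The sets on each of the $O(\log n)$ levels are disjoint, so the total is $\Ot(WU)$.
For a new function $\widehat C_i$, the optimum is $\min_j\,(\widehat C_i(j)+H_{\{i\}}(T-j))$.
\end{proof}

In particular, the optimum after losing resource $i$ is the stored value $H_{\{i\}}(T)$.
For this use, lower limits should be expressed by infinite costs, so that $x_i=0$ means no work.

\subsection{Several Kinds of Tasks}\label{sub:multi}

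Suppose that there are $d$ kinds of tasks, for a fixed $d$, as when devices train several models.
An assignment $x_i$ is now a vector in $\prod_{k=1}^d\{0,\dots,U^{(k)}\}$ with an arbitrary cost.
Let $V=\prod_k(U^{(k)}+1)$.
In this subsection, $nV$ takes the place of $W$ in the conventions on bit lengths, logarithms, and probabilities.
Curve applies with vector workloads and vector labels.

\begin{theorem}\label{thm:multi}
The optimal costs of all workload vectors can be computed with high probability in $\Ot(n^dV^{1+\rho/2})$ time.
\end{theorem}
\begin{proof}
A set $S$ has at most $|S|^dV$ workload vectors.
Replace $W+1$ by $n^dV$ in~\eqref{eq:parameters}.
Lemmas~\ref{lem:restrict}, \ref{lem:join}, \ref{lem:ties}, and~\ref{lem:probe} hold with the same proofs.
By Lemma~\ref{lem:tree}, each level has at most $\sum_S|S|^dV\le21n^dV$ entries.

Schedules in one list differ on fewer than $\kappa$ resources.
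After a translation, their workloads lie in $\prod_k\{0,\dots,\kappa U^{(k)}\}$.
Encode these vectors as integers with mixed radices $2\kappa U^{(k)}+1$.
Adding two of them produces no carry, so one convolution of length $O(\kappa^dV)$ combines two lists.
Lemma~\ref{lem:work} gives $\Ot(V^{\rho/2})$ time per entry.
Measurements and repetitions are handled as in Theorem~\ref{thm:main}.
\end{proof}

For example, a second coordinate in $\{0,1\}$ can record whether a device takes part in the round.
This gives the minimal energy for every workload and every number of participants in $\Ot(n^2U^{1+\rho/2})$ time.

\section{Concluding Remarks}\label{sec:conclusion}

\begin{table*}[t]
\centering
\caption{Time to compute the whole cost curve for $n$ resources with arbitrary costs and upper limit $U$.}\label{tab:summary}
\begin{tabular}{llc}
\toprule
\textbf{Method}&\textbf{Time}&\textbf{Exponent of $U$ when $n=U$}\\
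\midrule
Dynamic programming~\cite{bellman,pilla}&$O(n^2U^2)$&$4$\\
Balanced tree of fast convolutions&$\Ot((nU)^{1.834})$&$3.668$\\
Zhou~\cite{zhou-structure}&$\Ot(nU^2\sqrt{\min(n,U)})$&$3.5$\\
\midrule
Curve with enumeration only&$\Ot(nU^2)$&$3$\\
Curve with fast convolution&$\Ot(nU^{1.917})$&$2.917$\\
\bottomrule
\end{tabular}
\end{table*}

We have shown that minimal-energy schedules for all workloads can be found in time near-linear in the number of devices and truly subquadratic in their upper limit.
No assumption on the shape of the costs is needed.
Table~\ref{tab:summary} compares this result with earlier methods.
The gain comes from the small number of optimal schedules, which lets the workload of a random set of devices identify each of them almost completely.

Three questions are not settled here.
First, the time per device has exponent $1+\rho/2$, while Theorem~\ref{thm:converse} only forces the amortized cost of one convolution.
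Second, our bounds are amortized over a curve, and we do not obtain $\Ot(N+U^{2-\varepsilon})$ time for a single arbitrary workload, as is known for Bounded Knapsack~\cite{zhou-bounded}.
Third, both the probe and the tie-breaking are random, and we do not know a deterministic algorithm with the same complexity.

\end{document}
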